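# A Short Deterministic Proof of Convergence for Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wang and Chong that characterizes convergence of the simultaneous perturbation stochastic approximation algorithm by its perturbation and noise sequences. The proof reads the recursion backward in time and rests on one linear inequality. We also prove the equivalence of the five noise conditions in the theorem, and show that its boundedness assumption on the gradients can be removed.

## 1. Introduction

The simultaneous perturbation stochastic approximation (SPSA) algorithm is a method of Kiefer-Wolfowitz type that uses two function measurements per step in any dimension. In [11], Spall introduces the algorithm and proves its convergence under probabilistic hypotheses. In [3], Chen, Duncan, and Pasik-Duncan treat a truncated version. In [13, Theorem 2], Wang and Chong characterize the individual sample paths on which SPSA converges; see also [14].

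The proof in [13] is a reduction to two substantial earlier results of Wang, Chong, and Kulkarni. In [15], they show that four noise conditions are equivalent and characterize convergence of Robbins-Monro algorithms. In [16], they add a fifth condition, based on averaging. The closest earlier simplification we know is [8], where Kulkarni and Horn give an elementary discrete-time convergence proof under one of these conditions. In [6, 7], Karandikar, Rao, and Vidyasagar give more recent pathwise proofs, under a contraction hypothesis that need not hold here.

In this paper, we prove the full theorem of Wang and Chong using only calculus. We absorb the summable part of the noise into the iterate, and then compare each step with the gradient at its *end* point. It follows that a late iterate outside a given ball around the minimizer has a predecessor that is farther out by a definite amount. Going backward, these amounts add up to more than the initial distance, which is impossible. The argument needs no bound on the iterates, no expansion of a squared norm, and no analysis of exits from the ball. The five noise conditions are handled by a single cycle of five implications.

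Several ingredients are classical. Absorbing a convergent noise series into the iterate is a standard device; compare Derman and Sacks [4] and the book [10]. The distance estimate we reach is of the type used by Dvoretzky [5]. Taking an inner product with the new iterate is the usual way to estimate an implicit, or proximal, step. In [12], Toulis, Horel, and Airoldi gain stability by making the Robbins-Monro algorithm itself implicit. Our simplification comes from observing that the unmodified algorithm is already implicit, up to an error that the noise conditions ignore.

## 2. The Simultaneous Perturbation Algorithm

Let $L:\mathbb R^p\to\mathbb R$ be the function to be minimized, and let $\|\cdot\|$ be the Euclidean norm. The assumptions are those of [13]:

**(A1)** $L$ is differentiable, and $f=\nabla L$ is uniformly continuous.

**(A2)** There is a point $x^*$ with $f(x^*)=0$ such that, for each $\delta>0$, some $h_\delta>0$ satisfies
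$$f(x)^T(x-x^*)\ge h_\delta\|x-x^*\|\quad\text{whenever }\|x-x^*\|\ge\delta .$$

Throughout, $\{a_n\}$ and $\{c_n\}$ are positive sequences with
$$a_n\to0,\qquad \sum_n a_n=\infty,\qquad c_n\to0 .$$
The perturbation $d_n\in\mathbb R^p$ has nonzero entries, and $r_n$ is the vector of their reciprocals. From the measurements $y_n^\pm=L(x_n\pm c_nd_n)+e_n^\pm$, the SPSA algorithm computes
$$x_{n+1}=x_n-a_n\frac{y_n^+-y_n^-}{2c_n}\,r_n. \tag{1}$$

Put $e_n=e_n^--e_n^+$. Define the perturbation term, the noise term, and the bias by
$$\pi_n=(r_nd_n^T-I)f(x_n),\qquad \nu_n=\frac{e_n}{2c_n}r_n,$$
$$b_n=d_n^Tf(x_n)-\frac{L(x_n+c_nd_n)-L(x_n-c_nd_n)}{2c_n}.$$
Then (1) is the Robbins-Monro recursion
$$x_{n+1}=x_n-a_nf(x_n)+a_nw_n \tag{2}$$
with
$$w_n=\nu_n-\pi_n+b_nr_n. \tag{3}$$
We first study (2) for an arbitrary sequence $\{w_n\}$ in $\mathbb R^p$.

## 3. Convergence of Robbins-Monro Recursions

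An *interval* is a nonempty finite set of consecutive positive integers. For an interval $J$ and for $T>0$, write
$$A(J)=\sum_{i\in J}a_i,\qquad S(J)=\sum_{i\in J}a_iw_i,$$
$$M(T)=\limsup_{n\to\infty}\ \sup\{\|S(J)\| : \min J=n,\ A(J)\le T\}.$$
In this notation, the five conditions of [13] on $\{w_n\}$ are as follows.

**(C1)** $M(T)=0$ for some $T>0$.

**(C2)** $M(T)/T\to0$ as $T\downarrow0$.

**(C3)** For all $\alpha,\beta>0$ and every infinite sequence $\{J_k\}$ of disjoint intervals, $\|S(J_k)\|<\alpha A(J_k)+\beta$ for all large $k$.

**(C4)** $w_n=s_n+g_n$, where $\sum_n a_ns_n$ converges and $g_n\to0$.

**(C5)** $\bar w_n\to0$, where
$$\bar w_n=\frac1{\beta_n}\sum_{k=1}^n\gamma_kw_k,\qquad \beta_n=\prod_{k=2}^n\frac1{1-a_k},\qquad \gamma_n=a_n\beta_n .$$

Conditions (C1), (C2), and (C3) are due to Kushner and Clark [9], Chen [2], and Kulkarni and Horn [8], respectively. For (C4) see [10], and for (C5) see [16].

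As in [13], we normalize $a_1=1$ and $a_n<1$ for $n\ge2$, so that (C5) is defined. This loses nothing: (C1–4) are unaffected by changing finitely many $a_n$, and the next proof does not use the normalization.

**Theorem 1.** *Let $f$ be uniformly continuous and satisfy (A2). Let $\{x_n\}$ satisfy (2), with $\{f(x_n)\}$ bounded. Then $x_n\to x^*$ if and only if $\{w_n\}$ satisfies (C4).*

*Proof.* Translate so that $x^*=0$.

($\Longrightarrow$) Take $s_n=(x_{n+1}-x_n)/a_n$ and $g_n=f(x_n)$. The series $\sum a_ns_n$ telescopes and converges, and $g_n\to f(0)=0$.

($\Longleftarrow$) Set $z_n=x_n+\sum_{k\ge n}a_ks_k$ and $v_n=f(x_n)-g_n$. Then $z_n-x_n\to0$, and (2) becomes
$$z_n=z_{n+1}+a_nv_n. \tag{4}$$
Since $\{v_n\}$ is bounded and $a_n\to0$, also $z_{n+1}-x_n\to0$. Uniform continuity therefore gives $v_n-f(z_{n+1})\to0$.

Fix $\delta>0$, and choose $N$ such that $\|v_n-f(z_{n+1})\|\le h_\delta/2$ for all $n\ge N$. Suppose that $n\ge N$ and $\|z_{n+1}\|\ge\delta$. With $u=z_{n+1}/\|z_{n+1}\|$, equation (4) and (A2) give
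$$\|z_n\|\ \ge\ u^Tz_n\ =\ \|z_{n+1}\|+a_nu^Tv_n\ \ge\ \|z_{n+1}\|+\tfrac12h_\delta a_n. \tag{5}$$
In particular $\|z_n\|\ge\delta$, so (5) applies in turn to each earlier index down to $N$. Summing,
$$\|z_N\|\ \ge\ \tfrac12h_\delta\sum_{k=N}^na_k .$$
Since $\sum a_k=\infty$, this holds for only finitely many $n$. Thus $\|z_{n+1}\|<\delta$ for all large $n$. Hence $z_n\to0$, and so $x_n\to0$. □

The other four conditions are reformulations of (C4). This fact is due to Wang, Chong, and Kulkarni [15, 16], and we prove it directly. The only computation is a summation by parts, which is familiar from Kronecker's lemma and from [7, Lemma 10].

**Lemma 1.** *Conditions (C1–5) are equivalent.*

*Proof.* Put $\beta_0=0$. Then $\beta_{n-1}=(1-a_n)\beta_n$ for all $n\ge1$, so
$$\beta_n=\sum_{j=1}^n\gamma_j\ \ge\ \sum_{j=1}^na_j\ \to\ \infty. \tag{6}$$

(C1) $\Rightarrow$ (C2). The function $M$ is nonnegative and nondecreasing, so it vanishes near $0$.

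(C2) $\Rightarrow$ (C3). Let $\epsilon=\min\{\alpha/2,\beta\}$, and choose $T\in(0,1]$ with $M(T)<\epsilon T$. From some index $N$ on, we have $a_n\le T/2$, and every interval $B$ with $A(B)\le T$ has $\|S(B)\|<\epsilon T$.

Given $J$ with $\min J\ge N$, cut it from left to right into blocks $B$, each as long as possible subject to $A(B)\le T$. Every block but the last has $A(B)>T/2$, so
$$\|S(J)\|<\Big(\frac{2A(J)}T+1\Big)\epsilon T\le\alpha A(J)+\beta .$$
Among disjoint intervals, only finitely many start before $N$.

(C3) $\Rightarrow$ (C5). Fix $\epsilon>0$. There is an $N$ such that
$$\|S(J)\|\le\epsilon\,(A(J)+1) \tag{7}$$
whenever $\min J\ge N$, since otherwise we could select infinitely many disjoint intervals violating (7). Replace $w_1,\dots,w_{N-1}$ by $0$. This makes (7) true for every $J$, and by (6) it changes $\bar w_n$ by a quantity tending to $0$. Interchanging the order of summation and using (6),
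$$\sum_{j=1}^n\gamma_jS([j,n])=\sum_{k=1}^n\beta_ka_kw_k=\beta_n\bar w_n,\qquad 
\sum_{j=1}^n\gamma_jA([j,n])=\sum_{k=1}^n\beta_ka_k=\beta_n .$$
Thus (7) gives $\|\bar w_n\|\le2\epsilon$. The original sequence therefore has $\limsup\|\bar w_n\|\le2\epsilon$, and $\epsilon$ is arbitrary.

(C5) $\Rightarrow$ (C4). With $\bar w_0=0$, we have $\bar w_n-\bar w_{n-1}=a_n(w_n-\bar w_{n-1})$. Take $g_n=\bar w_{n-1}$ and $s_n=w_n-\bar w_{n-1}$. Then $g_n\to0$ and $\sum_{k\le n}a_ks_k=\bar w_n\to0$.

(C4) $\Rightarrow$ (C1). If $\min J=n$ and $A(J)\le1$, then
$$\|S(J)\|\le\sup_{k\ge n}\Big\|\sum_{i=n}^ka_is_i\Big\|+\sup_{i\ge n}\|g_i\| .$$
Both terms tend to $0$, so $M(1)=0$. □

## 4. Convergence of SPSA

We can now prove the theorem of Wang and Chong. The passage from (2) to SPSA follows their reduction.

**Theorem 2** ([13, Theorem 2]). *Assume (A1–2), and let $\{x_n\}$ be generated by (1), with $\{d_n\}$, $\{r_n\}$, and $\{f(x_n)\}$ bounded. Then $x_n\to x^*$ if and only if both*
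$$\pi_n=(r_nd_n^T-I)f(x_n)\qquad\text{and}\qquad \nu_n=\frac{e_n}{2c_n}r_n$$
*satisfy (C1–5).*

*Proof.* By Lemma 1 it suffices to consider (C4). The sequences satisfying (C4) form a vector space that contains every sequence tending to $0$.

The mean value theorem gives $b_n=d_n^T\big(f(x_n)-f(\xi_n)\big)$ for some $\xi_n$ with $\|\xi_n-x_n\|\le c_n\|d_n\|\to0$. Hence $b_nr_n\to0$, by (A1) and the boundedness of $\{d_n\}$ and $\{r_n\}$. By (3) and Theorem 1, $x_n\to x^*$ if and only if $\{\nu_n-\pi_n\}$ satisfies (C4).

($\Longrightarrow$) If $x_n\to x^*$, then $f(x_n)\to0$, and so $\pi_n\to0$. Thus both $\pi_n$ and $\nu_n=(\nu_n-\pi_n)+\pi_n$ satisfy (C4).

($\Longleftarrow$) If both sequences satisfy (C4), so does their difference. □

## 5. Some Remarks on the Assumptions

The proof of Theorem 2 is now complete, and this section records two extensions. The bound on $\{f(x_n)\}$ was used only to obtain $a_nv_n\to0$ in (4). It can be removed by using $L$ as a Lyapunov function, as Bertsekas and Tsitsiklis [1] do for Lipschitz gradients.

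**Proposition 1.** *Theorem 2 holds without the assumption that $\{f(x_n)\}$ is bounded.*

*Proof.* We show that each side of the equivalence implies this assumption. That is clear if $x_n\to x^*$.

Suppose instead that $\{\pi_n\}$ and $\{\nu_n\}$ satisfy (C4). Then so does $\{w_n\}$, because the proof that $b_nr_n\to0$ did not use the assumption. Take $x^*=0$, and define $z_n$ and $v_n$ as in Theorem 1. Then (4) holds, $z_n-x_n\to0$, and $v_n-f(z_n)\to0$.

Let $h=h_1$. By uniform continuity, subdividing a segment into short pieces gives a constant $K$ such that
$$\|f(x)-f(y)\|\le h/4+K\|x-y\|\quad\text{for all }x,y.$$
So for large $n$, every $\xi$ on the segment from $z_n$ to $z_{n+1}$ satisfies
$$\|f(\xi)-v_n\|\le \frac h4+Ka_n\|v_n\|+\|f(z_n)-v_n\|\le\frac{h+\|v_n\|}{3}. \tag{8}$$

If $\|z_{n+1}\|\ge1$, then $\|f(z_{n+1})\|\ge h$ by (A2), and (8) at $\xi=z_{n+1}$ yields $h\le2\|v_n\|$. Then (8) gives $\|f(\xi)-v_n\|\le\|v_n\|$, and hence $f(\xi)^Tv_n\ge0$, on the whole segment. It follows that $L(z_{n+1})\le L(z_n)$. Thus, for all large $n$,
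$$L(z_{n+1})\le\max\Big\{L(z_n),\ \max_{\|x\|\le1}L(x)\Big\},$$
and $\{L(z_n)\}$ is bounded above.

Integrating (A2) along rays gives $L(x)\ge\min_{\|u\|=1}L(u)+h(\|x\|-1)$ for $\|x\|\ge1$. Therefore $\{z_n\}$ is bounded, and so are $\{x_n\}$ and $\{f(x_n)\}$. □

In [13, Theorem 3], Wang and Chong also treat the random directions algorithm of [9], which has $d_n$ in place of $r_n$ in (1). Our proofs use no property of $\{r_n\}$ except boundedness. For any constant $\lambda>0$, we may therefore apply them to the objective $\lambda L$, the errors $\lambda e_n^\pm$, and $r_n=d_n/\lambda$. Under (A1–2) and with $\{d_n\}$ bounded, that algorithm thus converges to $x^*$ if and only if $\{(d_nd_n^T-\lambda I)f(x_n)\}$ and $\{\frac{e_n}{2c_n}d_n\}$ satisfy (C1–5).

## 6. Conclusion

The sample-path characterization of SPSA can be proved without appeal to any earlier convergence theorem. Necessity is a telescoping sum, and sufficiency is inequality (5) applied backward in time. The equivalence of the noise conditions takes one subdivision of an interval and one interchange of sums. A further descent argument shows that the gradients need not be assumed bounded.
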